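\documentclass[11pt,letterpaper]{article}

\usepackage[letterpaper,hmargin=1.25in,vmargin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bx}{{\bf x}}

\begin{document}

\title{A short proof of posterior consistency in misspecified models for i.n.i.d response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{SR2014} on almost sure posterior consistency in misspecified models with independent, non-identically distributed (i.n.i.d) responses. Their proof divides the likelihood by its value at the Kullback-Leibler minimizer and uses fractional moments to make the numerator of the posterior exponentially small. We divide by the likelihood at the parameter that is to be ruled out. The usual lower bound then makes the denominator exponentially large, and the mean of the numerator is all that one needs to compute. The same argument covers the i.i.d case, works under a weaker continuity assumption and gives an explicit exponential rate. Bayesian quantile regression serves as an example.
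\end{abstract}

\section{Introduction}
A regression model assigns to a response $Y_i$ with covariate $\bx_i$ a density $f_{\theta(\bx_i)}$, where $\theta(\cdot)$ is an unknown function. The family of densities is often chosen for convenience: a normal likelihood to estimate a mean, or an asymmetric Laplace likelihood to estimate a quantile. The true density then need not belong to the model. One still hopes that the posterior will settle near the function $\theta^*$ that brings the model closest to the truth in Kullback-Leibler (KL) divergence.

Theorem 3.1 of \citet{SR2014} shows that this happens almost surely, in the sup-norm, for i.n.i.d responses and a compact, possibly infinite dimensional, parameter space. The purpose of this note is to prove that theorem, under the same assumptions, by a simpler argument.

The study of misspecified posteriors begins with \citet{Berk1966}, and \citet{KV2006} treat infinite dimensional i.i.d models by constructing tests. \citet{RSM2015} dispense with the tests. Their Section 6 presents the i.n.i.d theorem along the lines of \citet{SR2014}, and we know of no simpler earlier proof of it. General results for non i.i.d data are given by \citet{Shalizi2009}, \citet{Miller2021} and \citet{Mildner2026}. These require, among other things, that the averaged log-likelihood or its mean has a limit, which need not be so here.

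In the proof of \citet{SR2014}, most of the work concerns the numerator of the posterior near a point $\theta'\neq\theta^*$. KL separation is converted into a bound on a fractional moment of the likelihood ratio by Lemma 6.3 of \citet{KV2006}. The exponent is made uniform in the covariate by Dini's theorem, and the bound is carried from $\theta'$ to a neighborhood by the Cauchy-Schwarz inequality. The law of large numbers is used separately, to show that the denominator is not exponentially small.

Our observation is that the denominator argument can supply the separation as well, so that all three numerator steps can be omitted. Normalize by the likelihood at $\theta'$. The denominator then grows exponentially, because the prior charges parameters that fit better than $\theta'$. The numerator over a small ball around $\theta'$ grows more slowly, because its mean does. The individual ingredients are known. The first moment bound near $\theta'$, the counting of design points and the finite cover all occur in \citet{SR2014}, and the covering idea goes back to \citet{Wald1949}. Bounding the denominator by Jensen's inequality is standard; see Lemma 8.1 of \citet{GGV2000}. A related comparison of alternatives with a set of positive prior mass, based on fractional moments, is made by \citet{KZ2013}.

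Section \ref{seciid} illustrates the argument for i.i.d responses. Section \ref{secinid} derives the main theorem from two propositions, whose proofs are in Section \ref{proofs}. These two sections do not depend on Section \ref{seciid}. Besides Jensen's inequality and Fubini's theorem, we use only Kolmogorov's strong law (S.L.L.N): if $Z_1,Z_2,\ldots$ are independent, and are either identically distributed and integrable or satisfy $\sup_iEZ_i^2<\infty$, then $\frac1n\sum_{i=1}^n(Z_i-EZ_i)\to0$ a.s.

We adopt the usual conventions. Densities are taken with respect to one $\sigma$-finite measure, the model density is jointly measurable in the parameter and the observation, and the prior $\Pi$ is a Borel probability measure. An expectation assumed to be continuous is finite. As the likelihood ratios in the assumptions presuppose, each model density is a.s.\ positive at each observation. The marginal likelihood is then a.s.\ positive by Fubini's theorem and a.s.\ finite because it is a density, so the posterior $\Pi_n$ is well defined.

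\section{The i.i.d. case}
\label{seciid}
Let the $Y_i$ be i.i.d with density $p_0$, and write $P_0$ and $E$ for their joint law and expectation. The model $\{f_\theta:\theta\in\Theta\}$ is indexed by a metric space $(\Theta,d)$. The assumptions are those of Theorem 2.1 of \citet{SR2014}.

\begin{assumption}
\label{iid1}
Some $\theta^*$ in the support of $\Pi$ minimizes $E\log(p_0/f_\theta)$.
\end{assumption}
\begin{assumption}
\label{iid2}
The function $K(\theta):=E\log(f_{\theta^*}/f_\theta)$ is continuous, and so is $\theta\mapsto E(f_\theta/f_{\theta'})$ for each $\theta'\in\Theta$.
\end{assumption}
\begin{assumption}
\label{iid3}
For each $a>0$ there is $\delta\in(0,1)$ such that $K(\theta)\geq\delta$ whenever $d(\theta,\theta^*)\geq a$.
\end{assumption}

\begin{theorem}
\label{thmiid}
Let $\Theta$ be compact and let assumptions \ref{iid1} to \ref{iid3} hold. Then for every $\epsilon>0$, $\Pi_n\{\theta:d(\theta,\theta^*)>\epsilon\}\to0$ a.s.\ $P_0$.
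\end{theorem}
\begin{proof}
Fix $\theta'\neq\theta^*$, and put $\eta=K(\theta')/4>0$ and $r_i(\theta)=f_\theta(Y_i)/f_{\theta'}(Y_i)$. The sets
\[
B=\{\theta:Er_1(\theta)<e^\eta\},\qquad V=\{\theta:K(\theta)<\eta\}
\]
are open neighborhoods of $\theta'$ and $\theta^*$ respectively, and $\Pi(V)>0$. We have $\Pi_n(B)=N_n/D_n$, where $N_n$ and $D_n$ are the $\Pi$-integrals of $\prod_{i=1}^nr_i(\theta)$ over $B$ and $\Theta$.

By independence, $EN_n\leq e^{n\eta}$. So $\sum_ne^{-2n\eta}N_n$ has finite mean, and $e^{-2n\eta}N_n\to0$ a.s.

Let $Z_i=\Pi(V)^{-1}\int_V\log r_i(\theta)\,d\Pi(\theta)$. Since $|\log u|\leq2u-\log u$, we have $E|\log r_1(\theta)|\leq2Er_1(\theta)+K(\theta)-K(\theta')$, which is bounded on $\Theta$. The $Z_i$ are therefore i.i.d and integrable, with $EZ_1\geq K(\theta')-\eta=3\eta$. Jensen's inequality gives $D_n\geq\Pi(V)\exp\sum_{i=1}^nZ_i$, so $e^{-2n\eta}D_n\to\infty$ a.s.\ by the S.L.L.N.

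Hence $\Pi_n(B)\to0$ a.s. Finitely many such sets $B$ cover the compact set $\{\theta:d(\theta,\theta^*)\geq\epsilon\}$.
\end{proof}

\section{The i.n.i.d. case}
\label{secinid}
Let $\bx_1,\bx_2,\ldots$ be non-random points of a covariate space $\mathcal X$, and let the $Y_i$ be independent with true densities $p_{0\bx_i}$. Write $E_\bx$ for expectation under $p_{0\bx}$, and $P_0$ and $E$ for the law and expectation of the whole sequence. The model is $Y_i\sim f_{\theta(\bx_i)}$, where $\{f_t:t\in[-M,M]\}$ is a family of densities and $\theta$ ranges over a class $\Theta$ of continuous functions from $\mathcal X$ to $[-M,M]$. The metric $d$ on $\Theta$ is the sup-norm distance. The five assumptions below are those of \citet{SR2014}, with their numbering.

\begin{assumption}
\label{support}
There is $\theta^*\in\Theta$ in the support of $\Pi$ such that, for every $\bx$, the value $\theta^*(\bx)$ minimizes $E_\bx\log(p_{0\bx}/f_t)$ over $t\in[-M,M]$.
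\end{assumption}

\begin{assumption}
\label{cont}
As functions of $(\bx,t,s)\in\mathcal X\times[-M,M]^2$,
\begin{itemize}
\item[(a)] $E_\bx\log(f_t/f_s)$ and $E_\bx[(f_t/f_s)^\alpha]$, for each $\alpha\in[0,1]$, are continuous;
\item[(b)] $E_\bx\log^2(f_t/f_s)$ is bounded, say by $C$.
\end{itemize}
\end{assumption}

\begin{assumption}
\label{sep}
Let $k_\bx(t):=E_\bx\log(f_{\theta^*(\bx)}/f_t)$. For each $a>0$ there is $\delta\in(0,1)$ such that $k_\bx(t)\geq\delta$ for all $\bx$ and $t$ with $|t-\theta^*(\bx)|\geq a$.
\end{assumption}

\begin{assumption}
\label{compact}
$\mathcal X$ is compact in a norm $\|\cdot\|$, and $(\Theta,d)$ is compact.
\end{assumption}

\begin{assumption}
\label{design}
Every ball $A=\{\bx:\|\bx-\bx_0\|<\delta'\}$ with $\bx_0\in\mathcal X$ and $\delta'>0$ satisfies $\liminf_n\frac1n\sum_{i=1}^nI_A(\bx_i)>0$.
\end{assumption}

We need just one consequence of assumption \ref{cont}(a). The function $E_\bx(f_t/f_s)$ is uniformly continuous on the compact set $\mathcal X\times[-M,M]^2$ and equals $1$ when $t=s$. Hence, for each $\eta>0$ there is $\gamma(\eta)>0$ such that
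\begin{equation}
\label{local}
E_\bx\frac{f_t}{f_s}\leq e^\eta\qquad\text{for all }\bx\in\mathcal X\text{ and }|t-s|<\gamma(\eta).
\end{equation}

Now fix $\theta'\in\Theta$, and normalize the posterior by the likelihood at $\theta'$:
\[
r_i(\theta):=\frac{f_{\theta(\bx_i)}(Y_i)}{f_{\theta'(\bx_i)}(Y_i)},\qquad
\Pi_n(B)=\frac{\int_B\prod_{i=1}^nr_i(\theta)\,d\Pi(\theta)}{\int_\Theta\prod_{i=1}^nr_i(\theta)\,d\Pi(\theta)}=:\frac{N_n(B)}{D_n}.
\]
The excess KL divergence of $\theta'$ along the design is
\[
K(\theta'):=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nk_{\bx_i}(\theta'(\bx_i)),
\]
which is finite by assumption \ref{cont}(b). The first proposition says that the denominator grows at least at this rate. The second says that the numerator over a small ball grows slowly. Both are stated under the assumptions above.

\begin{proposition}
\label{denom}
$\liminf_n\frac1n\log D_n\geq K(\theta')$ a.s.\ $P_0$.
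\end{proposition}

\begin{proposition}
\label{numer}
If $\eta>0$ and $B=\{\theta:d(\theta,\theta')<\gamma(\eta)\}$, then $e^{-2n\eta}N_n(B)\to0$ a.s.\ $P_0$.
\end{proposition}

They are proved in Section \ref{proofs}. Taking their ratio gives the main theorem.

\begin{theorem}[\citealp{SR2014}]
\label{main}
Let assumptions \ref{support} to \ref{design} hold, let $\epsilon>0$, and put $U^c=\{\theta:d(\theta,\theta^*)>\epsilon\}$. Then
\[
\Pi_n(U^c)\to0\quad a.s.\ P_0.
\]
\end{theorem}
\begin{proof}
Let $\theta'\neq\theta^*$. Both functions are continuous, so $|\theta'-\theta^*|$ is bounded away from $0$ on some ball $A$ of $\mathcal X$. Assumption \ref{sep} shows that $k_\bx(\theta'(\bx))$ is nonnegative for every $\bx$ and is at least some $\delta>0$ on $A$. Thus $K(\theta')>0$ by assumption \ref{design}.

By the two propositions, the open ball $B$ of radius $\gamma(\eta)$ around $\theta'$ satisfies
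\begin{equation}
\label{ball}
\limsup_{n\to\infty}\frac1n\log\Pi_n(B)\leq2\eta-K(\theta')\quad a.s.\ P_0.
\end{equation}
With $\eta=K(\theta')/4$ the right side is negative, so $\Pi_n(B)\to0$ a.s. Finitely many such balls cover the compact set $\{\theta:d(\theta,\theta^*)\geq\epsilon\}$, which contains $U^c$.
\end{proof}

The same proof gives somewhat more than was asked of it.

\begin{corollary}
\label{cor}
Let $\theta^*\in\Theta$ be in the support of $\Pi$, and let assumptions \ref{sep} to \ref{design} hold. In place of assumption \ref{cont}, suppose only that for each $\eta>0$ some $\gamma(\eta)>0$ satisfies \eqref{local}. Then the conclusion of theorem \ref{main} holds, and for every nonempty closed $F\subseteq\Theta$,
\[
\limsup_{n\to\infty}\frac1n\log\Pi_n(F)\leq-\inf_{\theta\in F}K(\theta)\quad a.s.\ P_0.
\]
\end{corollary}
\begin{proof}
Assumptions \ref{support} and \ref{cont} enter the proofs only through the support condition, \eqref{local} and \ref{cont}(b). The last of these follows from \eqref{local}. Indeed, $\log^2u\leq u+1/u$ gives $E_\bx\log^2(f_t/f_s)\leq2e$ when $|t-s|<\gamma(1)$. Fix an integer $m>2M/\gamma(1)$. Any $s,t\in[-M,M]$ are joined by $m$ such steps, so the triangle inequality in $L_2$ gives \ref{cont}(b) with $C=2em^2$.

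For the rate, cover $F$ by finitely many balls of radius $\gamma(\eta)$ centered in $F$, apply \eqref{ball} to each, and let $\eta\downarrow0$ along a sequence.
\end{proof}

\subsection{Example: Bayesian nonlinear quantile regression.}
For $0<\tau<1$, take the asymmetric Laplace densities $f_t(y)=\tau(1-\tau)e^{-(y-t)(\tau-I_{(y\leq t)})}$, as in \citet{YM2001}. They satisfy
\[
\log\frac{f_s(y)}{f_t(y)}=\int_s^t\left(I_{(y\leq u)}-\tau\right)du.
\]
The integrand is bounded by $1$ in absolute value, so \eqref{local} holds with $\gamma(\eta)=\eta$ whatever the true densities may be.

Let $G_\bx$ be the distribution function of $p_{0\bx}$ and let $\theta^*(\bx)$ be its $\tau^{th}$ quantile. Suppose that $\theta^*\in\Theta$ is in the support of $\Pi$, that assumptions \ref{compact} and \ref{design} hold, and that for every $a>0$,
\[
c(a):=\inf_{\bx\in\mathcal X}\min\left\{G_\bx(\theta^*(\bx)+a)-\tau,\ \tau-G_\bx(\theta^*(\bx)-a)\right\}>0.
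\]
If $|t-\theta^*(\bx)|\geq a$, then
\[
k_\bx(t)=\int_{\theta^*(\bx)}^t(G_\bx(u)-\tau)\,du\geq\frac a2\,c\left(\frac a2\right),
\]
which verifies assumption \ref{sep}. By corollary \ref{cor}, the posterior is consistent at the true quantile function. \citet{SR2014} use the same lower bound on $k_\bx$. To check assumption \ref{cont}, they also take $p_{0\bx}(y)$ to be continuous in $\bx$ and dominated by an integrable function. Those two conditions are not needed here.

\section{Details of proofs}
\label{proofs}

\begin{proof}[Proof of proposition \ref{denom}]
Let $\eta>0$ and $V=\{\theta:d(\theta,\theta^*)<\gamma(\eta)\}$, so that $\Pi(V)>0$ by assumption \ref{support}. Put
\[
Z_i=\frac1{\Pi(V)}\int_V\log r_i(\theta)\,d\Pi(\theta).
\]
The $Z_i$ are independent, and $EZ_i^2\leq C$ by Jensen's inequality and assumption \ref{cont}(b). For $\theta\in V$, Jensen's inequality and \eqref{local} give $k_\bx(\theta(\bx))\leq\log E_\bx(f_{\theta^*(\bx)}/f_{\theta(\bx)})\leq\eta$. Since $E\log r_i(\theta)=k_{\bx_i}(\theta'(\bx_i))-k_{\bx_i}(\theta(\bx_i))$, Fubini's theorem yields
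\[
EZ_i\geq k_{\bx_i}(\theta'(\bx_i))-\eta.
\]
Restricting the integral $D_n$ to $V$ and applying Jensen's inequality to it, we get
\[
\log D_n\geq\log\Pi(V)+\sum_{i=1}^nZ_i.
\]
By the S.L.L.N, $\liminf_n\frac1n\log D_n\geq K(\theta')-\eta$ a.s. Let $\eta\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[Proof of proposition \ref{numer}]
By Fubini's theorem, independence and \eqref{local},
\[
EN_n(B)=\int_B\prod_{i=1}^nEr_i(\theta)\,d\Pi(\theta)\leq e^{n\eta}.
\]
So the series $\sum_ne^{-2n\eta}N_n(B)$ has finite mean. It therefore converges a.s., and its terms tend to $0$.
\end{proof}

\end{document}
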